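# Programming the Perceptron: A Simulation Theorem and a Tight PAC Bound in Dimension and Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case risk of the Perceptron when it is cycled through $n$ examples until it fits them. For margin $\gamma$ and dimension $d\ge 11$, the risk is of order $(\min\{1/\gamma^2,\,d\log(n/d)\}+\log(1/\delta))/n$. Thus the stable compression bound of Hanneke and Kontorovich cannot be improved in low dimension, except by the VC bound that holds for every consistent learner. For large $n$, their bound is tight already in $\mathbb R^3$. The proofs rest on a simulation theorem: on suitable data, the Perceptron executes an arbitrary mistake-driven linear learner for $M$ steps, with margin $\Omega(1/\sqrt M)$.

## 1 Introduction

Hanneke and Kontorovich (2021), building on the stable compression technique of Bousquet, Hanneke, Moran, and Zhivotovskiy (2020), analyzed the most familiar batch version of the Perceptron. It sweeps through the sample repeatedly and stops when a sweep produces no update. For data in the unit ball with margin $\gamma$, they bounded the risk of its output, with probability $1-\delta$, by
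$$O\!\left(\frac1n\left(\frac1{\gamma^2}+\log\frac1\delta\right)\right).\tag{1}$$

No learner does better in terms of $\gamma$ alone. However, the matching lower bound needs dimension about $1/\gamma^2$. In a smaller dimension $d$, the support vector machine (SVM) replaces $1/\gamma^2$ by $d$. Even an arbitrary separator with margin $\gamma/3$ on the sample replaces it by $d\log(1/\gamma)$. One might expect a similar improvement for the Perceptron.

We show that there is none. For $d\ge11$, the smaller of (1) and the generic VC bound is tight jointly in $n,d,\gamma,\delta$. In dimension three, (1) is tight for all sufficiently large $n$. In fixed dimension, therefore, the Perceptron's dependence on the margin is exponentially worse than that of any algorithm that approximately maximizes the margin.

Two ideas give these results. The first lets a mistake-driven learner search for gaps in its sample. Such a learner halts at the first consistent hypothesis, so trying $M$ candidates with disjoint error regions yields risk only about $(\log M)/n$. We keep the learner running by having it misclassify a rare example, which serves as a *clock*. Counting mistakes on the clock certifies that a whole pass has elapsed, and hence that some other region contains no sample point. With $M$ mistakes, the learner accumulates an empty region of mass $\Omega(M/n)$.

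The second idea is that the Perceptron can be made to execute such a learner. After each update, a frequent *helper* example moves the weight vector to wherever the learner would have gone. There are exponentially many helpers, yet they fit in constant dimension with margin $\Omega(1/\sqrt M)$. This is the largest margin compatible with making $M$ mistakes.

## 2 Main Results

### 2.1 Notation

We represent a labeled example $(x,y)\in\mathbb R^d\times\{-1,1\}$ by $z=yx$. A vector $w$ *errs* on $z$ if $w\cdot z\le0$, and its risk is $R_P(w)=P(w\cdot z\le0)$. Let $\mathcal P_{d,\gamma}$ be the set of distributions for which, almost surely, $\|z\|\le1$ and $u\cdot z\ge\gamma$ for some fixed unit vector $u$. We write $\log x=\max\{\ln x,1\}$.

The Perceptron starts at $w=0$, passes repeatedly through $S\sim P^n$ in order, and replaces $w$ by $w+z$ whenever it errs on the current example $z$. Its final vector is $\hat w$. Define
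$$\mathcal E(n,d,\gamma,\delta)=\inf\{t:\ \Pr(R_P(\hat w)>t)\le\delta\ \text{ for all }P\in\mathcal P_{d,\gamma}\}.$$
Our lower bounds also allow a different order in each pass, provided the orders are independent of $S$. In particular, they cover random reshuffling.

If all examples satisfy $\|z\|\le r$ and $w^*\cdot z\ge1$, the Perceptron makes at most $r^2\|w^*\|^2$ updates (Novikoff, 1962). Dividing the examples by $r$ does not change its mistakes, and gives a distribution in $\mathcal P_{d,\gamma}$ whenever $r^2\|w^*\|^2\le1/\gamma^2$.

### 2.2 A Tight Bound in Dimension and Margin

The minimax risk over $\mathcal P_{d,\gamma}$ is of order $(\min\{d,1/\gamma^2\}+\log(1/\delta))/n$, truncated at $1$. See Ehrenfeucht et al. (1989) and Hanneke and Kontorovich (2019) for the lower bound. SVM attains the dimension term (Bousquet et al., 2020) and the margin term (Hanneke and Kontorovich, 2026).

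For the Perceptron, Graepel, Herbrich, and Williamson (2000) gave a compression bound with an extra logarithm. We use the following two upper bounds, each valid with probability $1-\delta$.

* A conservative online learner that is cycled through $S$ and makes $M(S)<\infty$ mistakes has final risk at most $\frac4n(6M(S)+\ln(e/\delta))$ (Hanneke and Kontorovich, 2021, Corollary 23). With Novikoff's theorem this gives (1).
* Every consistent halfspace has risk $O((d\log(n/d)+\log(1/\delta))/n)$ (Vapnik and Chervonenkis, 1974; Blumer et al., 1989).

The closest lower bounds are those of Zhivotovskiy and Hanneke (2018) and Kontorovich and Larsen (2026). They show that *some* consistent halfspace can have risk $\Omega(d\log(n/d)/n)$, which does not determine the risk of the one the Perceptron selects. Khardon, Roth, and Servedio (2005) prove a PAC lower bound for a kernel Perceptron in an exponentially large feature space. In boosting, Høgsgaard, Larsen, and Ritzert (2023) show that the classical algorithm, AdaBoost, is statistically suboptimal.

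**Our contribution.** The two upper bounds above together give the exact rate.

**Theorem 1.** *For all $d\ge11$, $\gamma\in(0,1/4]$, $n\ge1$, and $\delta\in(0,1/2]$,*
$$\mathcal E(n,d,\gamma,\delta)=\Theta\!\left(\min\left\{1,\ \frac1n\left(\min\left\{\frac1{\gamma^2},\ d\log\frac nd\right\}+\log\frac1\delta\right)\right\}\right),$$
*with universal implied constants.*

At constant confidence and for $d\le\min\{n,1/\gamma^2\}$, the Perceptron therefore exceeds the minimax risk by a factor of order $\min\{1/(d\gamma^2),\log(n/d)\}$. The proof is in Section 4.2.

### 2.3 Tightness of the Margin Bound in Dimension Three

In $\mathbb R^2$, every consistent homogeneous halfspace has risk $O(\log(1/\delta)/n)$, regardless of the margin (Kontorovich and Larsen, 2026). One more dimension brings back the entire factor $1/\gamma^2$.

**Theorem 2.** *There is a universal $c>0$ with the following property. For every $\gamma\in(0,1/4]$ and all $n\ge n_0(\gamma)$, there is $P\in\mathcal P_{3,\gamma}$ such that, with probability at least $3/4$,*
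$$R_P(\hat w)\ge\frac{c}{\gamma^2n}.$$

For comparison, suppose a unit vector $w$ has margin $\gamma/3$ on the sample. Let $w'$ be its nearest point in a $(\gamma/7)$-net of the sphere of size at most $(15/\gamma)^d$. The set $\{z:w'\cdot z\le\gamma/7\}$ contains the errors of $w$ and contains no sample point. A union bound over the net gives $R_P(w)\le(d\ln(15/\gamma)+\ln(1/\delta))/n$ with probability $1-\delta$.

Thus in $\mathbb R^3$, for large $n$ and constant confidence, $n$ times the worst-case risk is $O(1)$ for SVM, $O(\log(1/\gamma))$ for approximate margin maximizers, and $\Theta(1/\gamma^2)$ for the Perceptron.

Theorem 2 is proved in Section 4.3. For $3\le d\le10$, our results do not determine the smallest possible $n_0(\gamma)$.

### 2.4 The Perceptron with a Bias Term

Hanneke and Kontorovich (2021) state the algorithm with a bias $b$. When $y(w\cdot x+b)\le0$, it adds $yx$ to $w$ and $y$ to $b$.

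**Theorem 3.** *The lower bounds of Theorems 1 and 2 hold for the Perceptron with bias, once the instances are multiplied by a sufficiently large factor.*

*Moreover, for $d\ge11$ and $n\ge2^{175}d$, there is a distribution supported in a ball of some radius $r\ge1$, and separated by an affine hyperplane with margin $r/24$, on which this algorithm has risk $\Omega(d\log(n/d)/n)$ with probability at least $3/4$.*

The second statement shows that the margin in their Perceptron bound (their Theorem 3) must be read as the homogeneous margin of the augmented points $(x,1)$. With the affine margin of the original points, that bound fails. The proof is in Section 4.4.

## 3 Definitions and Theorems for Programs

### 3.1 Programs and Tests

A program is a mistake-driven linear learner whose update rule is arbitrary.

**Definition 4.** A *program* in $\mathbb R^m$ consists of:

* a finite set $A\subset\mathbb R^m$ of pairwise non-parallel *inputs*, all having positive inner product with some common vector;
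* a finite rooted tree, with a vector $s_v\in\mathbb R^m$ at each node $v$ such that $s_v\cdot a\ne0$ for all $a\in A$;
* a labeling of the edges leaving each node $v$ by distinct inputs on which $s_v$ errs.

The program starts at the root and makes repeated passes through a finite list of inputs, in any orders. On reading $a$ at node $v$, it stays if $s_v\cdot a>0$. Otherwise it follows the edge labeled $a$, and it *crashes* if there is no such edge.

A run that does not crash moves in every pass until it reaches a node that errs on no element of the list. If the tree has depth at most $M$, this takes at most $M$ passes.

Our programs are assembled from one subroutine.

**Definition 5.** Suppose $s$ errs on an input $c$ and on every element of $E\subseteq A\setminus\{c\}$. The *test of $E$ with vector $s$ and clock $c$* is a path of 25 nodes, all carrying $s$, joined by edges labeled $c$. Each node has an exit edge for each $a\in E$, which *returns* $a$. The last node also has an exit edge labeled $c$, which *returns "empty"*.

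**Lemma 6.** *Suppose that $c$ occurs in the list between 1 and 12 times, and that $s$ errs on no element of the list outside $E\cup\{c\}$. Then the test ends within 25 moves, without crashing. It returns an element of $E$ occurring in the list if there is one, and "empty" otherwise.*

**Proof.** Every possible mistake has an edge, and the clock causes a mistake whenever it is read. So the test ends without crashing. Any input it returns has just been read. If it returns "empty", it has read $c$ 25 times, and these readings span at least three passes. A complete pass has then elapsed without an element of $E$ being read. ∎

We will use one estimate for clocks. If $X$ is binomial or Poisson with mean $4$, then
$$\Pr(X\notin[1,12])\le e^{-4}+4^{13}/13!<0.03.\tag{2}$$

### 3.2 Simulation of Arbitrary Programs

Abbe and Sandon (2020) showed that gradient methods can emulate general learning algorithms when the network is designed for that purpose. Here the model, the initialization, and the update rule are all fixed, and only the data can be chosen.

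**Theorem 7.** *Consider a program in $\mathbb R^m$ with root $o$, with $N$ edges, and of depth at most $M$, where $M\ge2$. In $\mathbb R^{m+6}$ there are a vector $\hat a$ for each input, a vector $w_v$ for each node, and a set $H$ of at most $N+3$ helpers, including a starter $g$, with the following properties. Write $Z=H\cup\{\hat a:a\in A\}$.*

1. *All $z\in Z$ satisfy $\|z\|\le5$ and $w^*\cdot z\ge1$, for some $w^*$ with $\|w^*\|^2\le6M$.*
2. *The sign of $w_v\cdot\hat a$ is that of $s_v\cdot a$, and $w_v\cdot h>0$ for all $h\in H$.*
3. *Call $w$ **forced**, with successor $w+h$, if $w\cdot h<0$ for one $h\in H$ and $w\cdot z>0$ for all other $z\in Z$. For each edge $v\to v'$ labeled $a$, the vector $w_v+\hat a$ is forced, with successor $w_{v'}$. Starting from $w=g$, at most $M$ forced steps lead to $w_o$.*

The margin depends only on the depth of the program. It does not depend on the number of nodes, or on how small the quantities $|s_v\cdot a|$ are.

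**Proof.** *Normalization.* Take a unit vector $u$ with $u\cdot a>0$ for all $a\in A$. Stretch the inputs by a large factor in direction $u$, apply the inverse map to the $s_v$, and rescale each vector by a positive number. This preserves all signs. We may therefore assume that the inputs are distinct unit vectors with $u\cdot a\ge0.9$, and that $\|s_v\|\le1/2$. In particular, any two inputs have positive inner product.

For a node $v$ of depth $j$, let $\rho_v=(1+1/M)^j\in[1,3)$. Give the nodes distinct *tags* $t_v\in\mathbb R^4$ with nonnegative entries and $\|t_v\|^2=\rho_v^2-1$. Tags at even depth use only the first two coordinates, and tags at odd depth use only the last two. Thus $t_o=0$, and the tags of a parent and its child are orthogonal.

For parameters $\mu\in(\sqrt{0.99M},\sqrt M]$ and $\varepsilon\ge0$, define $\beta>0$ by $2\beta^2=1-1/(2\mu^2)$, and set
$$w_v=(\varepsilon s_v,\ t_v,\ \beta,\ \mu\rho_v),\qquad \hat a=(a,0,0,0)$$
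in $\mathbb R^m\times\mathbb R^4\times\mathbb R\times\mathbb R$. For an edge $f:v\to v'$ labeled $a$, put
$$q_f=w_v+\hat a,\qquad h_f=w_{v'}-q_f.$$
We first check strict inequalities at $\varepsilon=0$.

*Edge helpers.* At $\varepsilon=0$ we have $h_f=(-a,\ t_{v'}-t_v,\ 0,\ \mu\rho_v/M)$. Let $U_f=(a,t_v)$, so that $\|U_f\|=\rho_v$. For any node $\tilde v$, and any edge $\tilde f$ leaving it,
$$h_f\cdot w_{\tilde v}=\frac{\mu^2}M\rho_v\rho_{\tilde v}-t_v\cdot t_{\tilde v}+t_{v'}\cdot t_{\tilde v},\tag{3}$$
$$h_f\cdot q_{\tilde f}=\frac{\mu^2}M\|U_f\|\,\|U_{\tilde f}\|-U_f\cdot U_{\tilde f}+t_{v'}\cdot t_{\tilde v}.\tag{4}$$

Suppose $\mu^2=M$. Then (3) is positive, since $\|t_v\|<\rho_v$ for all nodes. The vectors $U_f$ are distinct and their first components have unit norm, so no two are positive multiples of each other. By Cauchy–Schwarz, (4) is positive whenever $\tilde f\ne f$.

Fix $\mu<\sqrt M$ close enough to $\sqrt M$ that these finitely many quantities stay positive. For $\tilde f=f$, expression (4) equals $(\mu^2/M-1)\rho_v^2$, which is now negative.

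*Reaching the root.* Let $k^*=\lfloor\mu^2-\mu\rfloor\le M$. For $0\le k\le k^*$, define
$$p_k=\big(\varepsilon(s_o+ku),\ 0,\ (-1)^k\beta,\ \mu-k/\mu\big),\qquad g=p_{k^*},\qquad g_\pm=(-\varepsilon u,\ 0,\ \pm2\beta,\ 1/\mu).$$
Let $H$ consist of $g$, $g_+$, $g_-$, and all the $h_f$. We have $p_0=w_o$. For $k\ge1$, we obtain $p_{k-1}$ from $p_k$ by adding whichever of $g_\pm$ has third component of opposite sign to that of $p_k$.

Let $w$ be any of the vectors $p_k,w_v,q_f$, and let $\tau\ge1$ be its last coordinate. At $\varepsilon=0$, its inner products with $g_+$ and $g_-$ are $\tau/\mu+2\beta^2$ when the third components agree in sign, and
$$\tau/\mu-1+1/(2\mu^2)$$
when they disagree. The latter is negative for $w=p_k$ with $k\ge1$. It is positive in all other cases, since then $\tau\ge\mu$. At $\varepsilon=0$ we also have
$$g\cdot w\ge1-\beta^2>0,\qquad h_f\cdot p_k>0,\qquad \hat a\cdot q_f>0.$$

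All the strict inequalities so far persist for small $\varepsilon>0$. The remaining inner products are
$$\hat a\cdot w_v=\varepsilon\,s_v\cdot a,\qquad \hat a\cdot p_k\ge\varepsilon(0.9k-0.5)>0\quad(k\ge1).$$
This proves properties 2 and 3.

*Margin.* At $\varepsilon=0$, we have $\|h_f\|^2\le1+8+8+9/2<25$, $\|g_\pm\|^2=2$, and $\|g\|^2<5$. Let $w^*=\frac{10}9(u,0,0,2M/\mu)$, so that $\|w^*\|^2\le6M$ and $w^*\cdot\hat a\ge1$. At $\varepsilon=0$, we have $w^*\cdot h_f\ge\frac{10}9(2\rho_v-1)>1$, while $w^*\cdot g$ and $w^*\cdot g_\pm$ exceed $2$. Property 1 follows for small $\varepsilon$. ∎

### 3.3 Simulation in Dimension Three

For $\xi\in\mathbb R$ and an interval $I=[l,r]$, write
$$\phi(\xi)=(1,\xi,\xi^2),\qquad\psi(I)=(lr,\,-l-r,\,1).$$
Then $\phi(\xi)\cdot\psi(I)=(\xi-l)(\xi-r)$, so $\phi(\xi)$ errs on $\psi(I)$ exactly when $\xi\in I$.

Programs built from these vectors can be simulated with no extra dimensions. The price is that several helpers may be misclassified at once, so the correct one must arrive first.

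**Theorem 8.** *Consider a program of depth at most $M$, where $M\ge1$, with inputs of the form $\psi(I)$ and node vectors $s_v=\phi(\xi_v)$. In $\mathbb R^3$ there are vectors $\hat a$ and $w_v$, and a helper $h_f$ for each edge, as well as a linear order $\preceq$ on the edges, with the following properties. Let $H$ consist of the $h_f$ and $g=w_o$, and let $Z=H\cup\{\hat a:a\in A\}$.*

1. *All $z\in Z$ satisfy $\|z\|\le5$ and $w^*\cdot z\ge1$, for some $w^*$ with $\|w^*\|^2\le85M$.*
2. *The sign of $w_v\cdot\hat a$ is that of $s_v\cdot a$, and $w_v\cdot h>0$ for all $h\in H$.*
3. *For an edge $f:v\to v'$ labeled $a$, the vector $q_f=w_v+\hat a$ satisfies $q_f+h_f=w_{v'}$. Its inner product is negative with each $h_{\tilde f}$ for $\tilde f\succeq f$, and positive with all other elements of $Z$.*

**Proof.** We choose distinct numbers $\lambda_a\in(1,2)$ for the inputs, and a number $\theta_f>0$ for each edge. Starting with $\tau_o=1$, define, for $f:v\to v'$ labeled $a$,
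$$\kappa_f=\tau_v/\lambda_a,\qquad\tau_{v'}=\tau_v+\lambda_a/\theta_f.$$
We call $\kappa_f$ the *key* of $f$. We will arrange that
$$\text{the keys are distinct, and }\ \kappa_f<\theta_f<\kappa_{\tilde f}\ \text{ whenever }\kappa_f<\kappa_{\tilde f},\tag{5}$$
with $\theta_f>\kappa_f$ also for the largest key.

In the limiting case $\lambda_a=1$ and $\theta_f=\kappa_f$, the numbers $\tau_v,\kappa_f,\theta_f$ at depth $j$ all equal $T_j$, where $T_0=1$ and $T_{j+1}=T_j+1/T_j$. This sequence is strictly increasing and satisfies $T_j^2\le1+3j$. Fix disjoint open intervals around $T_0,\dots,T_M$, all inside $[1/2,3\sqrt M]$. By continuity, there is $\eta\in(0,1)$ such that the numbers at depth $j$ stay in the $j$th interval whenever all $\lambda_a\in(1,1+\eta)$ and all $\theta_f\in(\kappa_f,\kappa_f+\eta)$. It therefore suffices to arrange (5) within each depth.

Fix distinct $\lambda_a\in(1,1+\eta)$. Edges leaving the same node then have distinct keys. Suppose inductively that all keys at depth $j$ are distinct. Each $\theta_f$ at this depth may be chosen from a nonempty open interval just above $\kappa_f$. Since $\tau_{v'}$ is strictly monotone in $\theta_f$, we can choose these numbers one at a time, avoiding finitely many values, so that the keys at depth $j+1$ are distinct. This establishes (5).

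Order the edges by increasing key. For $a=\psi([l,r])$, set
$$w_v=\tau_v(1,\ \varepsilon\xi_v,\ \varepsilon^2\xi_v^2),\qquad\hat a=\lambda_a(\varepsilon^2lr,\ -\varepsilon(l+r),\ 1),\qquad h_f=w_{v'}-q_f.$$
Then $w_v\cdot\hat a=\varepsilon^2\tau_v\lambda_a\,s_v\cdot a$. At $\varepsilon=0$,
$$w_v=(\tau_v,0,0),\qquad \hat a=(0,0,\lambda_a),\qquad q_f=\lambda_a(\kappa_f,0,1),\qquad h_f=\lambda_a(1/\theta_f,0,-1).$$
Thus $q_f\cdot h_{\tilde f}$ has the sign of $\kappa_f-\theta_{\tilde f}$. By (5), this is negative for $\tilde f\succeq f$ and positive otherwise. The products $w_v\cdot h_f$, $w_v\cdot g$, $q_f\cdot g$, and $q_f\cdot\hat a$ are all positive.

Also at $\varepsilon=0$, all elements of $Z$ have norm at most $2\sqrt5<5$, and inner product greater than $1$ with $w^*=(9\sqrt M,0,2)$. All these strict inequalities persist for small $\varepsilon>0$. ∎

## 4 Details of the Lower Bounds

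Passes after the first mistake-free pass change nothing, so we may let the Perceptron run forever. Each pass, considered on its own, has law $P^n$. We have not optimized the numerical constants.

### 4.1 A Baseline Bound

The following version of the argument of Ehrenfeucht et al. (1989) handles the boundary regimes.

**Lemma 9.** *Let $d\ge2$ and $\gamma\le1/4$, and put $k=\min\{d-1,\lfloor1/(10\gamma^2)\rfloor,n\}$. Some $P\in\mathcal P_{d,\gamma}$ gives $R_P(\hat w)\ge k/(40n)$ with probability at least $3/4$. Also, some $P\in\mathcal P_{d,\gamma}$ gives $R_P(\hat w)\ge\min\{1/2,\ln(1/\delta)/(2n)\}$ with probability greater than $\delta$.*

**Proof.** Let $e_0,\dots,e_k$ be orthonormal. For $1\le i\le k$, give $x_i=(e_0-e_i)/\sqrt2$ label $-1$ and mass $p$. Give $x_0=e_0/\sqrt2$ label $+1$ and the remaining mass. The direction $e_0+2\sum_{i\ge1}e_i$ has margin $(2+8k)^{-1/2}\ge\gamma$.

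If $x_0$ is sampled and $x_i$ is not, the output is orthogonal to $e_i$. It then gives $x_i$ the same score as $x_0$, and so misclassifies $x_i$.

Take $p=1/(20n)$. The first example is $x_0$ with probability at least $0.95$. By Markov's inequality, fewer than $k/2$ of the other points are sampled with probability at least $0.9$. This gives the first claim.

For the second, use only $x_0$ and $x_1$, with $p=\min\{1/2,\ln(1/\delta)/(2n)\}$. The sample consists entirely of $x_0$ with probability $(1-p)^n>e^{-2pn}\ge\delta$. ∎

### 4.2 Proof of the Tight Bound in Dimension and Margin

We deduce Theorem 1 from the following explicit statement.

**Theorem 10.** *Let $D,L\ge1$ be integers, let $M=25L$, and let $n\ge2^{7M}D$. If $900DM\le1/\gamma^2$, there is $P\in\mathcal P_{10D+1,\gamma}$ such that, with probability at least $3/4$,*
$$R_P(\hat w)\ge\frac{DL}{4\cdot10^4\,n}.$$

**Proof.** *The program.* For a binary string $\sigma$, let $J_\sigma\subseteq[0,1]$ be the corresponding closed dyadic interval. The inputs, in $\mathbb R^4$, are
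$$c=(0,0,0,1),\qquad a_\sigma=(\psi(J_{\sigma0}),0)\quad(|\sigma|<L).$$
They are pairwise non-parallel and have positive inner product with $(\phi(2),1)$.

For $\omega\in\{0,1\}^L$, let $\xi_\omega$ be the midpoint of $J_\omega$, and let $s_\omega^\pm=(\phi(\xi_\omega),\pm1)$. Both vectors err on $a_\sigma$ exactly when $\sigma0$ is a prefix of $\omega$. Only $s^-_\omega$ errs on $c$. None of these inner products vanishes.

The program starts with the empty string $\sigma$. While $|\sigma|<L$, it tests $\{a_\sigma\}$ with clock $c$ and vector $s^-_\omega$, where $\omega$ is $\sigma0$ padded with ones to length $L$. It appends $1$ to $\sigma$ if the test returns $a_\sigma$, and $0$ otherwise. When $|\sigma|=L$, it ends at a leaf carrying $s^+_\sigma$.

Suppose $c$ occurs between 1 and 12 times in the list. By induction, Lemma 6 applies to every test. Indeed, apart from $c$ and $a_\sigma$, the test vector errs only on inputs that earlier tests found absent. So each bit correctly records whether the tested input occurs. The final vector errs on one absent input for each zero in the final string, and on no other input.

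The tree has depth at most $M$ and at most two children per node. Theorem 7 gives a set $Z\subset\mathbb R^{10}$ with $|H|\le2^{M+2}$.

*The distribution.* We place $D$ copies of $Z$ in orthogonal blocks, a standard device also used by Kontorovich and Larsen (2026). Write $\mathbb R^{10D+1}=\mathbb Re_0\oplus(\mathbb R^{10})^D$. For $z\in Z$, let $z^{(i)}$ have $z$ in block $i$ and zero in the other blocks. Its $e_0$-coordinate is $-\eta$ if $z=g$, and $+\eta$ otherwise. Assign the following masses.

| Example | Mass |
|---|---|
| each $\hat c^{(i)}$ | $4/n$ |
| each $\hat a_\sigma^{(i)}$ | $10^{-4}/n$ |
| each $h^{(i)}$, for $h\in H$ | $1/(20D\lvert H\rvert)$ |
| $e_0$ | the remainder |

The inputs of one block have total mass at most $2^M/n$, so $e_0$ has mass at least $0.9$.

Put $K=900DM$. Choose $0<\eta\le1/(4K)$ so small that all the finitely many inner products in properties 2 and 3 of Theorem 7 exceed $3\eta$ in absolute value. All examples have norm at most $6$. They have inner product at least $1$ with $(1,2w^*,\dots,2w^*)$, whose squared norm is at most $25DM$. Hence there are at most $K$ updates, and the rescaled distribution belongs to $\mathcal P_{10D+1,\gamma}$.

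Suppose the first example presented is $e_0$. From then on, the $e_0$-coordinate of the weight vector stays in $[1/2,2]$, and $e_0$ causes no further update. A block whose weights are still zero errs only on its starter. A block whose weights equal some $w_v$, or one of the forced vectors in Theorem 7, has exactly the signs given by that theorem. This holds whatever happens in the other blocks.

*Spacing.* Divide each pass into $W=2^{4M}$ consecutive windows, with lengths between $n/(2W)$ and $2n/W$. Call a block *well spaced* if, in each of the first $M$ passes:

* every window contains every helper of the block;
* no input of the block occurs in the first $M+1$ windows or in the last window;
* no two occurrences of inputs of the block lie in the same window or in adjacent windows.

By a union bound, a given block fails to be well spaced with probability at most
$$M\left(2^{5M+2}e^{-4^M/160}+(M+2)2^{1-3M}+2^{2-2M}\right)<0.01,$$
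where the three terms correspond to the three conditions, and we used $M\ge25$.

A well-spaced block updates on its starter and reaches $w_o$ before its first input arrives. After each update on an input, the required helper arrives before the next input and before the end of the pass. So, during the first $M$ passes, the block follows the run of the program on its inputs, provided that run does not crash.

*The risk.* Call a block *good* if three conditions hold:

* it is well spaced;
* its clock occurs between 1 and 12 times;
* there is no $\omega\in\{0,1\}^L$ with at least $L/2$ ones such that the block's copy of $\hat a_\sigma$ is sampled for every prefix $\sigma1$ of $\omega$.

Any $k$ specified distinct inputs of mass $10^{-4}/n$ are all sampled with probability at most $10^{-4k}$. Thus the last condition fails with probability at most $2^L100^{-L}\le0.02$. Together with (2), each block is good with probability at least $0.94$. By Markov's inequality, at least $D/2$ blocks are good with probability at least $0.88$. With probability at least $0.78$, this holds and the first example is $e_0$.

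On this event, each good block reaches a leaf within $M$ passes. There it errs on no sampled example of the block, so it never changes again. Its final string has at least $L/2$ zeros, so it errs on mass at least $10^{-4}L/(2n)$. Summing over the good blocks proves the claim. ∎

**Proof of Theorem 1.** The upper bound follows from the two results quoted in Section 2.2. Lemma 9 gives the lower bound involving $\delta$. It remains to obtain risk $\Omega(\Phi/n)$ with probability at least $3/4$, where
$$\Phi=\min\{1/\gamma^2,\ d\log(n/d),\ n\}.$$
Set
$$D=\left\lfloor\frac{d-1}{10}\right\rfloor\ge\frac d{20},\qquad L=\left\lfloor\min\left\{\frac1{22500\,D\gamma^2},\ \frac{\log_2(n/D)}{175}\right\}\right\rfloor.$$
If $L\ge1$, Theorem 10 applies, and $DL=\Omega(\Phi)$. Otherwise $1/\gamma^2<22500\,d$ or $n<2^{175}d$. In either case $\Phi=O(\min\{1/\gamma^2,d,n\})$, and Lemma 9 suffices. ∎

### 4.3 Proof of the Lower Bound in Dimension Three

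The preceding program reserved a coordinate for its clock. Here the program instead finds a new clock in each round.

**Proof of Theorem 2.** Let $L=\lfloor1/(2125000\,\gamma^2)\rfloor$. If $L=0$, Lemma 9 suffices. Otherwise put $M=1000L$, $\Gamma=100L$, and $Q=\Gamma^2$.

*The intervals.* The inputs are $\psi(I_\sigma)$, indexed by strings $\sigma$ of length at most $L$ over $\{1,\dots,Q\}$. We refer to an input by its string. Let $\Delta_j=(2Q+2)^{-j}$, let $I_\emptyset=[-1,0]$, and write $r_\sigma$ for the right endpoint of $I_\sigma$. For $|\sigma|=j<L$, let $I_{\sigma i}$ have center $r_\sigma$ and radius $(Q+1-i)\Delta_{j+1}$.

Let $B_\sigma$ be the open interval with center $r_\sigma$ and radius $\Delta_{|\sigma|}/2$. The definitions give:

* $I_{\sigma i}$ and $B_{\sigma i}$ are contained in $B_\sigma$;
* the $B_{\sigma i}$ are pairwise disjoint and lie to the right of $r_\sigma$;
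* $B_{\sigma i}$ is contained in $I_{\sigma i'}$ if $i'<i$, and is disjoint from it if $i'>i$.

Define
$$\operatorname{Skip}(\sigma)=\{\pi i':\ \pi i\text{ is a prefix of }\sigma\text{ and }i'<i\}.$$
By these facts, a point of $B_\sigma$ lies in $I_\pi$ for every $\pi\in\operatorname{Skip}(\sigma)$. It lies outside $I_\pi$ for every other $\pi$ that does not have $\sigma$ as a prefix.

Consequently, for $|\sigma|=j<L$ and $0\le k\le Q$, the point
$$\xi_{\sigma,k}=r_\sigma-(Q+\tfrac12-k)\Delta_{j+1}$$
lies in exactly the intervals indexed by $\operatorname{Skip}(\sigma)\cup\{\sigma\}\cup\{\sigma1,\dots,\sigma k\}$. For $|\sigma|=L$, the point $\xi_\sigma=r_\sigma+\Delta_L/4$ lies in exactly those indexed by $\operatorname{Skip}(\sigma)$. None of these points is an endpoint of an interval.

*The program.* Let $\operatorname{Test}(\sigma,k)$ be the test of $\{\sigma1,\dots,\sigma k\}$ with vector $\phi(\xi_{\sigma,k})$ and clock $\sigma$. A *round* at $\sigma$ looks for the first child of $\sigma$ that occurs in the list.

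1. Run $\operatorname{Test}(\sigma,\Gamma),\operatorname{Test}(\sigma,2\Gamma),\dots,\operatorname{Test}(\sigma,Q)$, stopping when a child is returned. If none is returned, end at a leaf carrying the last test vector.
2. Whenever a child $\sigma i$ is returned, run $\operatorname{Test}(\sigma,i-1)$. When such a test returns "empty", replace $\sigma$ by the most recently returned child and end the round.

The program performs $L$ rounds, starting from $\emptyset$, and ends at a leaf carrying $\phi(\xi_\sigma)$. Truncate its tree at depth $M$ and apply Theorem 8. Since $25\cdot85M\le1/\gamma^2$, every distribution on the resulting set $Z$ belongs, after rescaling, to $\mathcal P_{3,\gamma}$.

*The distribution.* List the edges as $f_1\prec\dots\prec f_N$. Give the input $\emptyset$ mass $4/n$, every other input mass $1/(\Gamma n)$, and the helper $h_{f_k}$ mass $n^{-k/(2N)}$. Give the remaining mass to $g$. We let $n\to\infty$ with the program fixed.

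With probability tending to one, the first example is $g$, and the following holds in each of the first $M$ passes. Every occurrence of an input is followed by $\lceil n^{2/3}\rceil$ examples of the same pass, none of them an input, among which $h_{f_1},\dots,h_{f_N}$ all appear, with first appearances in this order.

To verify this, note that the mass of $g$ tends to one. An input occurs in the last $\lceil n^{2/3}\rceil$ positions of a pass with probability $O(n^{-1/3})$. Given an input at any earlier position, the required property fails with probability at most
$$O(n^{-1/3})+Ne^{-n^{1/6}}+Nn^{-1/(2N)}=o(1).$$
The expected number of input occurrences does not depend on $n$, so a union bound applies.

On this event, the first misclassified example presented to $q_f$ is $h_f$, by Theorem 8. Hence the Perceptron follows the program during the first $M$ passes, provided the program does not crash.

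*The risk.* The counts of the finitely many inputs converge in total variation to independent Poisson variables, with mean $4$ for $\emptyset$ and mean $1/\Gamma$ otherwise. We analyze this limit. For convenience, extend the children of every string to an infinite sequence with independent counts of mean $1/\Gamma$.

Put $\sigma_0=\emptyset$ and $\sigma_j=\sigma_{j-1}i_j$, where $i_j$ is the index of the first child with positive count. Divide the children into consecutive groups of size $\Gamma$. Let $G_j=\lceil i_j/\Gamma\rceil$, and let $Y_j$ be the total count of group $G_j$. Each group has a Poisson count of mean $1$, so
$$\mathbb EG_j=\mathbb EY_j=(1-e^{-1})^{-1}<2.$$
We exclude the following events, where $j$ ranges over $1,\dots,L$.

| Event | Probability at most | Reason |
|---|---|---|
| the count of $\emptyset$ is outside $[1,12]$ | $0.03$ | (2) |
| some $i_j>Q$ | $0.01$ | each has probability $e^{-\Gamma}\le1/\Gamma$ |
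| some $\sigma_j$ has count at least $2$ | $0.01$ | each has probability at most $1/\Gamma$ |
| $\sum_j(G_j+Y_j)>40L$ | $0.10$ | Markov's inequality |
| $i_j\le L$ for at least $L/2$ indices $j$ | $0.02$ | $\Pr(i_j\le L)\le0.01$ and Markov's inequality |

The third row uses $\Pr(X\ge2\mid X\ge1)\le\lambda$ for a Poisson variable $X$ of mean $\lambda\le1$.

Suppose none of these events occurs. The inputs in $\operatorname{Skip}(\sigma_j)$ are all absent, so Lemma 6 applies to every test, and the program visits $\sigma_0,\dots,\sigma_L$. Round $j$ consists of $G_j-1$ empty tests, at most $Y_j$ tests that return a child, and one last empty test. The total number of moves is at most $25\cdot40L=M$, so the truncation has no effect.

The final vector errs on no sampled example. It errs on all of $\operatorname{Skip}(\sigma_L)$, which has mass
$$\frac1{\Gamma n}\sum_{j=1}^L(i_j-1)\ \ge\ \frac{L^2}{2\Gamma n}=\frac L{200\,n}.$$
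All of this holds with probability at least $0.83-o(1)$, and $L=\Omega(1/\gamma^2)$. ∎

### 4.4 Proof of the Bounds with a Bias Term

**Proof of Theorem 3.** The argument of Lemma 9 is unaffected by a bias or by scaling.

In the other two constructions, represent each support vector $z$ by a labeled example $(y\Lambda z,y)$, with any choice of labels and with $\Lambda\ge1$. Write the weight vector as $\Lambda w$. An update adds $z$ to $w$, and it occurs exactly when
$$w\cdot z+yb/\Lambda^2\le0.$$
Novikoff's theorem, applied to the vectors $(\Lambda z,y)$, bounds the number of updates by twice the earlier bound. The same bound then holds for $|b|$, so $yb/\Lambda^2\to0$ uniformly as $\Lambda\to\infty$. In Theorem 10, the choice $\eta\le1/(4K)$ still keeps the $e_0$-coordinate in $[1/2,2]$.

After the first update, both proofs use only the signs of inner products that are bounded away from zero. They therefore remain valid for large $\Lambda$.

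For the last claim, use the construction of Theorem 10 with $D=\lfloor(d-1)/10\rfloor$ and $L=\lfloor\log_2(n/D)/175\rfloor\ge1$. Give $e_0$ label $-1$, and give every other support vector label $+1$. The negative instance is $-\Lambda e_0$, and every positive instance satisfies $e_0\cdot x\ge-\eta\Lambda\ge-\Lambda/4$. Hence the hyperplane $e_0\cdot x=-\Lambda/2$ has margin at least $\Lambda/4$, while the support lies in the ball of radius $r=6\Lambda$. With probability at least $3/4$, the risk is $\Omega(DL/n)=\Omega(d\log(n/d)/n)$. ∎

## References

* E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
* A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
* O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020. arXiv:2005.11818.
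* A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
* T. Graepel, R. Herbrich, and R. C. Williamson. From margin to sparsity. *NIPS*, 2000.
* S. Hanneke and A. Kontorovich. Optimality of SVM: Novel proofs and tighter bounds. *Theoretical Computer Science*, 2019.
* S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*, 2021. arXiv:2011.04586.
* S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
* M. M. Høgsgaard, K. G. Larsen, and M. Ritzert. AdaBoost is not an optimal weak to strong learner. *ICML*, 2023.
* R. Khardon, D. Roth, and R. Servedio. Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 2005.
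* A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
* A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
* V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.
* N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 2018.
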